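# Entropy Classifies Well-Behaved Fairness in Planning with Finite-State Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for temporally extended goals usually starts by taking the product of the domain with an automaton. Aminof, De Giacomo and Rubin showed that this is correct for stochastic fairness and incorrect for state-action fairness. They left open whether language-theoretic fairness can be as well behaved. We address this question for finite-state policies and ω-regular goals, over all fairness notions that are feasible, local and independent of names. First, no ω-regular notion of this kind makes the product reduction correct, except the one that assumes nothing. Second, we classify the notions that are invariant both under products and under adding trace-determined fluents to a system whose policy is fixed. Each has a threshold λ ∈ [1,∞]: a policy is a solution if and only if it fails with probability zero and its failing traces have growth rate below λ, apart from ties, which we also classify. Every threshold occurs, and the two extreme notions are no fairness and stochastic fairness. Third, for each rational threshold, with ties counted as failures, planning for LTL/LTLf goals is EXPTIME-complete in the domain and 2EXPTIME-complete in the goal.

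## 1 Introduction

An action in a nondeterministic domain has several possible outcomes, and the agent does not control which one occurs. An attempt to grasp a cup may fail, and may fail again. No policy can guarantee that the cup is picked up unless some behaviours of the environment are ruled out. A fairness assumption says which.

**Two kinds of fairness.** *Stochastic fairness* gives every outcome some positive probability and asks for success with probability one. A *language-theoretic* notion declares certain traces fair and asks for success on all of them. The best known is *state-action fairness*, under which a state-action pair that recurs forever produces each of its outcomes infinitely often.

Aminof, De Giacomo and Rubin (2020), henceforth ADR, showed that these two notions differ for temporally extended goals. The standard reduction replaces the domain by its product with an automaton for the goal. It is correct for stochastic fairness but unsound for state-action fairness, a point that several published algorithms had missed. ADR end by observing that it is unclear whether language-theoretic fairness has well-behaved algorithms.

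**Auxiliary fluents.** The product only adds fluents that record facts about the past. It neither adds nor removes behaviours, so a fairness notion that it disturbs depends on how the domain is encoded. Once a policy is fixed, the same holds for a fluent that records a fact about the near future, such as the truth value of "next q". These are history variables and a bounded form of prophecy variables (Abadi and Lamport 1991). We call a fairness notion *well behaved* if such fluents never change which problems are solvable. Stochastic fairness is well behaved, and so is assuming nothing.

**Which other notions of fairness are well behaved?** We answer this for finite-state policies and ω-regular goals. We consider every way of declaring traces fair that meets three conditions: fairness is always achievable, it depends only on what happens in the limit, and it ignores the names of states and actions. The fair traces need not be definable in any logic.

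None of these conditions mentions probability or counting. Nevertheless, every well-behaved notion amounts to a lower bound on the entropy of the environment. Apart from ties, a policy is a solution exactly when it succeeds with probability one and its failing traces have growth rate below a threshold λ. One threshold serves for all domains and all goals.

**Outline of the paper and contributions.** Section 2 fixes the setting just described, which applies to all results. Section 3 shows that the failure found by ADR affects every non-vacuous ω-regular fairness notion, and hence every one expressible in LTL. Section 4 proves the classification, including ties, and derives characterisations of stochastic fairness. Section 5 gives an algorithm for rational thresholds with ties counted as failures. It runs in EXPTIME in the domain and 2EXPTIME in the goal, and for LTLf it needs only automata on finite words. Section 6 gives matching lower bounds.

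## 2 Fair Planning Problems

**Domains, traces and policies.** A *domain* $D=(St,Act,s_0,Tr)$ has finite sets of states and actions, an initial state, and a set of outcomes $Tr(s,a)\subseteq St$ for each state and action. An action is *applicable* if it has an outcome, and every state has an applicable action. A *trace* is an infinite sequence $(s_0,a_0)(s_1,a_1)\cdots$ with $s_{i+1}\in Tr(s_i,a_i)$. A *policy* $f$ maps histories to applicable actions, and an *$f$-trace* is a trace that follows $f$. **All policies in this paper are finite-state.**

A *graph* is a domain with exactly one applicable action in each state. We identify its traces with paths. The length of a path is its number of transitions, and paths are concatenated by merging their common endpoint.

**Goals.** A *goal* is an ω-regular set of traces. This covers LTL, and also LTLf under ADR's convention that some prefix must satisfy the formula. A policy *almost surely enforces* a goal if it achieves it with probability one when each outcome has a fixed positive probability. For our policies and goals, this does not depend on the probabilities. For complexity results, domains are represented compactly by fluents. *Domain complexity* fixes the goal, and *goal complexity* fixes the domain.

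**Fairness notions.** A *fairness notion* $\Phi$ assigns to each domain $D$ a set $\Phi(D)$ of *fair* traces, subject to three conditions.

- *Feasibility.* For every policy $f$, every finite prefix of an $f$-trace extends to a fair $f$-trace.
- *Locality.* Suppose a trace of $D$ and a trace of $D'$ have a common suffix, and each state-action pair in that suffix has the same outcomes in both domains. Then both traces are fair or neither is.
- *Anonymity.* Fairness is unchanged by renaming the states, or the actions applicable in a state.

State-action fairness satisfies all three. By locality we may speak of a fair path starting at any state, and add or drop finite prefixes.

A policy $f$ *solves* $\langle D,G\rangle$ if every fair $f$-trace is in $G$. Two notions are *equivalent* if they have the same solutions for all domains and goals.

**Products and annotations.** Let $A$ be a deterministic automaton reading state-action pairs. The *product* $D\times A$ has states $(s,q)$. The outcomes of $a$ in $(s,q)$ are the pairs $(s',\delta(q,(s,a)))$ with $s'\in Tr(s,a)$. Every trace of $D$ has a unique *lift* to $D\times A$. Policies of the two domains correspond, and goals are read on first components.

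For graphs $K'$ and $K$, an *annotation* is a map $h$ from the states of $K'$ to those of $K$ that induces a bijection between their traces. Thus the extra information in $K'$ is determined by the trace of $K$.

**Definition 1.** A fairness notion

- *respects products* if, for all $D$, $A$ and $G$, the problem $\langle D,G\rangle$ is solvable iff $\langle D\times A,G\rangle$ is;
- *respects annotations* if, for all annotations $h:K'\to K$ and goals $G$, the problem $\langle K,G\rangle$ is solvable iff $\langle K',h^{-1}(G)\rangle$ is;
- is *well behaved* if it respects both.

The second condition says that an ω-regular set $L$ contains a fair trace iff $h^{-1}(L)$ does. The first says exactly that the reduction analysed by ADR is sound and complete. There $A$ recognises $G$, but this is no restriction: if $B$ recognises $G$, then so does $A\times B$, and $(D\times A)\times B=D\times(A\times B)$.

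**Lemma 1.** *If $\Phi$ respects products, then $f$ solves $\langle D,G\rangle$ iff it solves $\langle D\times A,G\rangle$.*

*Proof.* Let $G_f$ be the ω-regular set of $f$-traces in $G$. By feasibility, a policy solving $\langle D,G_f\rangle$ never deviates from $f$. So $\langle D,G_f\rangle$ is solvable iff $f$ solves $\langle D,G\rangle$. The same holds in $D\times A$. ∎

**Loops.** Strongly connected graphs are always assumed to have a transition. A *loop* of a graph is a set $U$ of reachable states inducing a strongly connected subgraph, which we also call $U$. It is *closed* if no transition leaves it, and *leaky* otherwise. It is *live* if some fair trace eventually stays in it, and *dead* otherwise. The set $\mathrm{Inf}(\tau)$ of states occurring infinitely often in a trace $\tau$ is a loop.

Given $D$, $f$ and $G$, take the product of $D$ with the memory of $f$ and a deterministic parity automaton for $G$. Delete the actions that $f$ does not prescribe. We call the result the *policy graph*. A loop in it is *bad* if its largest priority is odd, that is, rejecting. If $\Phi$ respects products, Lemma 1 and locality give:

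$$f \text{ solves } \langle D,G\rangle \iff \text{no fair trace } \tau \text{ of the policy graph has } \mathrm{Inf}(\tau) \text{ bad.}\tag{1}$$

As for any finite Markov chain, $f$ almost surely enforces $G$ iff no bad loop is closed.

**Growth.** Let $\rho(U)\ge1$ be the spectral radius of the adjacency matrix of a strongly connected graph $U$. Its logarithm is the *entropy* of $U$. We use the following facts from Perron–Frobenius theory (Lind and Marcus 1995, Ch. 4).

- The eigenvalue $\rho(U)$ has positive left and right eigenvectors.
- A proper strongly connected subgraph has strictly smaller $\rho$.
- There are $\Theta(\rho(U)^N)$ paths of length $N$. The same estimate holds for paths between two given states of one cyclic class, as $N\to\infty$ through multiples of the period.

The *growth* of an infinite word $\tau$ is $\mathrm{gr}(\tau)=\lim_n p_n^{1/n}$, where $p_n$ is the number of its distinct factors of length $n$. The limit exists by submultiplicativity. It is unchanged by dropping a prefix or lifting to a product. A path in $U$ has growth at most $\rho(U)$. Equality holds if the path is *full*, meaning that it contains every finite path of $U$.

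The *failure rate* $r(f,G)$ is the largest growth of an $f$-trace outside $G$, or $0$ if there is none. Equivalently, it is the largest $\rho(U)$ over the bad loops $U$.

**Example 1.** ADR's counterexample is the graph $l\leftrightarrow m\leftrightarrow r$, started in $l$, with the goal $\Diamond(l\wedge\bigcirc\bigcirc l)$. The goal holds almost surely. A trace fails iff its subsequence of $l$'s and $r$'s avoids the factor $ll$. Such sequences are counted by Fibonacci numbers, and one choice is made every two steps. So the failure rate is $\sqrt{(1+\sqrt5)/2}\approx1.272$.

## 3 ω-Regular Fairness Does Not Survive Products

One might hope to repair the product reduction by replacing state-action fairness with a better LTL formula. This cannot be done. The proof does not use annotations.

**Theorem 1.** *Let $\Phi$ be a fairness notion that respects products. If $\Phi(D)$ is ω-regular for every $D$, then every trace of every domain is fair.*

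*Proof.* The *degree sequence* of a trace is the sequence of numbers $|Tr(s_i,a_i)|$. We claim that two ultimately periodic traces, possibly of different domains, are both fair or both unfair if their degree sequences have a common suffix.

Let $p$ be a common period, and lift each trace $\tau$ to the product with a counter modulo $p$. This preserves fairness and unfairness, by Lemma 1 applied to a policy that generates $\tau$ and the goal "not $\tau$". The lift eventually runs around a simple cycle of length $p$. The outcomes it does not take lie off the cycle and are pairwise distinct. So the degree sequence determines the cycle and its outcomes up to renaming. The claim follows by anonymity and locality.

Now let $\tau$ be ultimately periodic, with a degree sequence ending in $(d_1\cdots d_p)^\omega$. Build a graph with $p$ cyclically ordered layers. Layer $i+1$ has $d_i$ states, and each of them is a successor of every state in layer $i$. The fair traces of this graph form a nonempty ω-regular set, so one of them is ultimately periodic. Its degree sequence also ends in $(d_1\cdots d_p)^\omega$. By the claim, $\tau$ is fair.

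Thus the unfair traces of any domain form an ω-regular set with no ultimately periodic member. Such a set is empty. ∎

## 4 Well-Behaved Fairness ≡ Entropy Thresholds

To describe ties we need a notion from symbolic dynamics. A graph homomorphism is *closing* if two infinite paths with the same first state and the same image are equal. By König's lemma, a closing map has a *delay* $d\ge1$: two paths of length $d+1$ with the same first state and the same image have the same second state. So a finite path is determined by its first state and the image of any extension by $d$ steps. Hence closing maps preserve the growth of infinite paths. Also, a closing map $Z\to U$ between strongly connected graphs forces $\rho(Z)\le\rho(U)$.

*Commensurability* is the least equivalence on strongly connected graphs that relates $Z$ and $U$ whenever $\rho(Z)=\rho(U)$ and there is a closing map $Z\to U$. Write $[U]$ for the class of $U$. A set $S$ of classes is an *upper set* if $c\in S$ and $\rho(c')>\rho(c)$ imply $c'\in S$. Its *threshold* is $\lambda=\inf_{c\in S}\rho(c)$, with $\inf\emptyset=\infty$. Thus $S$ contains all classes above $\lambda$, none below, and any selection of those at $\lambda$.

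**Theorem 2.** *For finite-state policies and ω-regular goals, the well-behaved fairness notions, up to equivalence, are in bijection with the upper sets. Under the notion corresponding to $S$, a policy is a solution iff every bad loop $U$ of its policy graph is leaky and has $[U]\notin S$.*

*In particular, every well-behaved notion has a threshold $\lambda\in[1,\infty]$ such that, for all $D$, $f$ and $G$:*

1. *if $f$ almost surely enforces $G$ and $r(f,G)<\lambda$, then $f$ solves $\langle D,G\rangle$;*
2. *if $f$ does not almost surely enforce $G$, or $r(f,G)>\lambda$, then $f$ does not solve $\langle D,G\rangle$.*

The empty set gives stochastic fairness, and the set of all classes gives no fairness. Every threshold occurs, because the values of $\rho$ are dense in $[1,\infty)$. Indeed, take the complete graph on $m$ states, with self-loops, and subdivide each transition into $j$ steps. The result has $\rho=m^{1/j}$.

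In Lemmas 2–5, $\Phi$ is a fixed well-behaved notion.

**Moving fair traces between loops.** We show that a fair path in one loop can be recoded as a fair path in any loop that has room for it. The basic step annotates a graph in two different ways.

**Lemma 2.** *Let $\sigma$ be a permutation of the paths of length $n$ in a graph $K$ that preserves first and last states. Apply $\sigma$ to infinite paths block by block. If an ω-regular set $L$ of paths contains a fair path, then so does $\sigma(L)$.*

*Proof.* We may assume that all paths in $L$ start at one state $s$, and make $s$ initial. Let $K_n$ be the graph in which the environment chooses $n$ steps at a time. Its states are a fresh initial state and the pairs $(w,i)$, where $w=w_0\cdots w_n$ is a path and $1\le i\le n$. Its transitions lead

- from the initial state to each $(w,1)$ with $w_0=s$;
- from $(w,i)$ to $(w,i+1)$ for $i<n$;
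- from $(w,n)$ to each $(w',1)$ with $w'_0=w_n$.

Put $h_1(w,i)=w_i$ and $h_2(w,i)=\sigma(w)_i$, and let both maps send the initial state to $s$. Both are annotations, and $h_2=\sigma\circ h_1$ on traces. Since $L$ contains a fair path, so does $h_1^{-1}(L)=h_2^{-1}(\sigma(L))$. Hence so does the ω-regular set $\sigma(L)$. ∎

An endpoint-preserving injection defined on some of the paths of length $n$ extends to such a permutation. One permutation cannot move the states at block boundaries, but two permutations with staggered blocks can.

**Lemma 3.** *Let $U\subsetneq V$ be loops, with $U$ live. Let $V_0$ be a cyclic class of $V$, and let $m:U\cap V_0\to V_0$ be any map. The following holds for every sufficiently large multiple $N$ of the period of $V$.*

*Let $W$ be the set of paths of length $2N$ in $U$ that start in $V_0$. Let $c$ be an injection from $W$ to paths of length $2N$, such that $c(w)$ runs from $m(\mathrm{first}(w))$ to $m(\mathrm{last}(w))$. Then some fair path has the form $c(w_1)c(w_2)\cdots$ with all $w_i\in W$.*

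*Proof.* Let $X$ be the set of paths of length $N$ in $U$ that start in $V_0$. They also end in $V_0$, and $|X|=O(\rho(U)^N)$. Any two states of $V_0$ are joined by $\Omega(\rho(V)^N)$ paths of length $N$, and $\rho(V)>\rho(U)$. So for large $N$ there are injections $\alpha,\beta$ from $X$ to paths of length $N$ such that

- $\alpha(x)$ runs from $\mathrm{first}(x)$ to $m(\mathrm{last}(x))$;
- $\beta(x)$ runs from $m(\mathrm{first}(x))$ to $\mathrm{last}(x)$.

Since $U$ is live, some path of the form $x_0x_1x_2\cdots$ with $x_i\in X$ is fair. The map $xy\mapsto\alpha(x)\beta(y)$ on $W$ is injective and preserves endpoints. By Lemma 2, some path of the form
$$\alpha(x_0)\beta(x_1)\;\alpha(x_2)\beta(x_3)\;\alpha(x_4)\beta(x_5)\cdots$$
is fair, where $x_0x_1\cdots$ is a path in $U$. Dropping its first $N$ steps leaves the fair path
$$\beta(x_1)\alpha(x_2)\;\beta(x_3)\alpha(x_4)\cdots.$$
The paths of this form are again an ω-regular set. The map $\beta(x)\alpha(y)\mapsto c(xy)$, for $xy\in W$, is well defined and injective. It preserves the endpoints $m(\mathrm{first}(x))$ and $m(\mathrm{last}(y))$. A second application of Lemma 2 gives the required path. ∎

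**Lemma 4.**

*(a) Every live loop equals $\mathrm{Inf}(\tau)$ for some fair trace $\tau$.*

*(b) Every closed loop is live.*

*(c) Let $U$ and $U'$ be leaky loops, possibly of different graphs, with $U$ live. If $\rho(U')>\rho(U)$, or if $U'$ is isomorphic to $U$, then $U'$ is live.*

*Proof.* We first prove the following.

(∗) If $U,U'\subseteq V$ are loops of one graph, $U$ is live and $\rho(U)<\rho(U')$, then some fair trace has $\mathrm{Inf}=U'$.

Pick $v\in U'$. Let $V_0$ be its cyclic class in $V$, and let $m$ be the constant map to $v$. Take $N$ to be a large multiple of the period of $U'$, which is a multiple of the period of $V$. There are $\Omega(\rho(U')^{2N})$ paths of length $2N$ from $v$ to $v$ in $U'$ that visit all of $U'$: start with one fixed tour and continue with any return path. Since $|W|=O(\rho(U)^{2N})$, we can choose an injection $c$ from $W$ to these paths. Lemma 3 gives (∗).

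(a) A fair trace that eventually stays in $U$ has a live loop $U_0\subseteq U$ as its Inf-set. If $U_0\neq U$, then $\rho(U_0)<\rho(U)$, and (∗) applies.

(b) This follows from feasibility.

(c) Take disjoint copies of $U$ and $U'$, each with its outgoing transitions and their targets. Add a hub as the initial state. Give each target outside $U\cup U'$ a single transition, to the hub. Give the hub a transition to every state, including itself.

Since both loops are leaky, the resulting graph $V$ is strongly connected. It has period 1. By locality, each of the two loops is live in $V$ iff it was live originally. If $\rho(U')>\rho(U)$, apply (∗). If the loops are isomorphic, apply Lemma 3 with $m$ and $c$ both given by the isomorphism. ∎

**Loops of equal growth.** It remains to compare leaky loops with the same $\rho$.

**Lemma 5.** *Let $Z$ and $U$ be leaky loops, possibly of different graphs, with $\rho(Z)=\rho(U)$. If there is a closing map $p:Z\to U$, then $Z$ is live iff $U$ is live.*

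*Proof.* We first remove the delay $d$ of $p$. Let $Z$ be a loop of $K$. Label each $z\in Z$ by $p(z)$, and every other state by $\bot$.

Define a graph $\hat K$ as follows. Its states are a fresh initial state, standing for $s_0$, and the pairs $(s,u)$ where $u=u_0\cdots u_d$ labels some path of length $d$ from $s$. There is a transition $(s,u)\to(s',u')$ if $s\to s'$ and $u_1\cdots u_d=u'_0\cdots u'_{d-1}$. The initial state leads to each $(s',u')$ with $s_0\to s'$. Along any trace, $u$ is forced to list the current label and the next $d$ labels. So the projection $\hat K\to K$ is an annotation.

The pairs without $\bot$ form a leaky loop $Y$, since finite paths of $Z$ can be joined within $Z$ and can be extended to leave it. A trace eventually stays in $Z$ iff its lift eventually stays in $Y$. Hence $Z$ is live iff $Y$ is. The projection $Y\to Z$ is closing and covers every infinite path of $Z$, so $\rho(Y)=\rho(Z)=\rho(U)$. Call this number $\rho$.

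The map $q(z,u)=u_d$ is a homomorphism $Y\to U$. By the choice of $d$, it is injective on the successors in $Y$ of each state $y$. We claim that it maps them onto the successors in $U$ of $q(y)$. Let $B_Y$ and $B_U$ be the adjacency matrices, and take $x>0$ with $B_Ux=\rho x$. Injectivity gives
$$B_Y(x\circ q)\le\rho\,(x\circ q),$$
with strict inequality at any state where a successor is missed. Multiplying by a positive left eigenvector of $B_Y$ for $\rho$ shows that no inequality is strict. This proves the claim. Since $U$ is strongly connected, $q$ is also surjective.

Finally, replace $U$ by $Y$ in the graph containing $U$. Each $y$ receives the exits of $q(y)$. Transitions from outside into $u\in U$ are redirected to one fixed state of $q^{-1}(u)$, and the initial state is moved likewise if it lies in $U$. Extend $q$ by the identity outside $Y$. This map is a bijection on the successors of every state, so it is an annotation. Hence $U$ is live iff this leaky copy of $Y$ is live. By Lemma 4(c), that holds iff $Y$ is live in $\hat K$. ∎

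**Every upper set occurs.** Call a trace *generic* if its lift to every product is state-action fair. This is a regular version of Pnueli's (1983) extreme fairness.

For an infinite word $\tau$, let $\mathrm{Rec}(\tau)$ be the graph of the letters, and the pairs of consecutive letters, that occur infinitely often. It is strongly connected. Say that $\tau$ has *type* $c$ if there are $Z\in c$ with $\rho(Z)=\mathrm{gr}(\tau)$ and a closing map $Z\to\mathrm{Rec}(\tau)$ that sends some path to a suffix of $\tau$. For an upper set $S$ and a number $\lambda\ge1$, define
$$\Phi_S(D)=\{\tau:\tau\text{ is generic or has a type in }S\},$$
$$\Phi_\lambda(D)=\{\tau:\tau\text{ is generic or }\mathrm{gr}(\tau)\ge\lambda\}.$$

**Lemma 6.** *$\Phi_S$ and $\Phi_\lambda$ are well-behaved fairness notions. A leaky loop $U$ is live under $\Phi_S$ iff $[U]\in S$, and under $\Phi_\lambda$ iff $\rho(U)\ge\lambda$.*

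*Proof.* There are countably many automata, so under any policy almost every trace is generic. This gives feasibility. Genericity is local, because an automaton can ignore a fixed number of steps and then start in any state. Growth and types depend only on a suffix. Anonymity is clear.

*Invariance of generic traces.* If $\tau$ is generic, then so is its lift to $D\times A$, since a product of a product is a product. The converse holds because state-action fairness in $D\times A\times B$ implies state-action fairness in $D\times B$.

For annotations, note that an ω-regular set $L$ of traces of a graph contains a generic trace iff it has positive probability. Indeed, generic traces have probability one, and in the product with an automaton for $L$ their Inf-sets are closed loops. Völzer and Varacca (2012) prove that an ω-regular set of traces of a finite Markov chain has probability one iff it is co-meagre. So $L$ contains a generic trace iff it is not meagre. An annotation is a continuous bijection between compact metric spaces of traces. It is therefore a homeomorphism, and preserves meagreness.

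*Invariance of growth and types.* Let $\tau=h(\tau')$, where $h$ is an annotation or the projection from a product. Then $h:\mathrm{Rec}(\tau')\to\mathrm{Rec}(\tau)$ is closing, so $\mathrm{gr}(\tau)=\mathrm{gr}(\tau')$. Composing with $h$ shows that every type of $\tau'$ is a type of $\tau$.

Conversely, let $p:Z\to\mathrm{Rec}(\tau)$ and a path $z$ witness that $\tau$ has type $[Z]$. Pair $z$ letter by letter with the corresponding suffix of $\tau'$. Call the resulting word $\zeta$, and put $Z'=\mathrm{Rec}(\zeta)$. The projections $\pi_1:Z'\to Z$ and $\pi_2:Z'\to\mathrm{Rec}(\tau')$ satisfy $p\pi_1=h\pi_2$. Hence $\pi_1$ is closing because $h$ is, and $\pi_2$ is closing because $p$ is. Moreover,
$$\mathrm{gr}(\tau')\le\mathrm{gr}(\zeta)\le\rho(Z')\le\rho(Z)=\mathrm{gr}(\tau').$$
So $[Z']=[Z]$, and $\tau'$ has this type. Both notions are therefore well behaved.

*Leaky loops.* No generic trace eventually stays in a leaky loop $U$. A full path of $U$ has growth $\rho(U)$ and type $[U]$, and no path in $U$ has larger growth. This settles $\Phi_\lambda$ and one direction for $\Phi_S$.

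For the other direction, let a path in $U$ have type $[Z]\in S$, witnessed by $Z$. Then there is a closing map $Z\to U$. So either $\rho(Z)<\rho(U)$ or $[Z]=[U]$. In both cases $[U]\in S$. ∎

**Proof of Theorem 2.** Every strongly connected graph $Z$ is a leaky loop of the graph $Z^+$, which starts in $Z$ and has one extra transition to a new sink.

Let $\Phi$ be well behaved. By Lemma 5, whether a leaky loop is live depends only on its class. Let $S$ be the set of live classes. By Lemma 4(c), it is an upper set. By (1) and Lemma 4(a), a policy is a solution iff no bad loop is live. By Lemma 4(b), this means that every bad loop is leaky and has its class outside $S$.

So $S$ determines $\Phi$ up to equivalence. Conversely, equivalent notions have the same $S$, since the goal of reaching the sink is solvable in $Z^+$ iff $[Z]\notin S$. By Lemma 6, every upper set occurs. Items 1 and 2 follow from the descriptions of almost-sure enforcement and of $r(f,G)$ in Section 2. ∎

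**Consequences.** Small additional requirements isolate the ends of the scale.

**Corollary 1.** *Let $\Phi$ be well behaved, and consider reachability goals in graphs.*

*(a) If every such goal that holds almost surely is solvable, then $\Phi$ is equivalent to stochastic fairness.*

*(b) If solvability is unaffected by adding an irrelevant fluent that is set nondeterministically at each step, then $\Phi$ is equivalent to stochastic fairness or to no fairness.*

*(c) If solvability is unaffected by subdividing transitions, then there is just one further possibility: a policy is a solution iff its failing traces form a countable set of probability zero.*

*Proof.* Consider the goal of reaching the sink in $Z^+$.

(a) The goal holds almost surely for every $Z$, so $S=\emptyset$.

(b) Each added fluent doubles $\rho(Z)$. So if $S\ne\emptyset$, then $S$ contains every class.

(c) Subdividing every transition of $Z$ into $j$ steps turns $\rho(Z)$ into $\rho(Z)^{1/j}$. So a nonempty $S$ has threshold 1. The graphs with $\rho=1$ are the simple cycles. They form a single class, since any two are covered by a common cycle. So $S$ is empty, or contains everything, or contains everything except this class. Finally, the failing traces are countable iff all bad loops are simple cycles. ∎

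The intermediate thresholds also have a probabilistic meaning. A *random environment* draws each outcome from a distribution that may depend on the whole history and may give some outcomes probability zero. Let $H_t$ be the Shannon entropy of the distribution used at step $t$. The environment's *entropy rate* is $\limsup_n\frac1n\sum_{t<n}H_t$.

**Proposition 1.** *For $1\le\lambda<\infty$, we have $r(f,G)<\lambda$ iff $f$ achieves $G$ with probability one in every random environment whose entropy rate under $f$ is almost surely at least $\log_2\lambda$.*

*Proof.* Suppose a bad loop $U$ has $\rho(U)\ge\lambda$. The environment can move to $U$ and then follow its Markov chain of maximal entropy. This chain uses every transition of $U$ and has entropy rate $\log_2\rho(U)$ (Lind and Marcus 1995, Ch. 13). The policy then fails almost surely.

Conversely, write $r=r(f,G)$ and let $r<\mu<\lambda$. Let $P_n$ be the probability of the first $n$ outcomes actually drawn. Then $-\log_2P_n-\sum_{t<n}H_t$ is a martingale whose increments have bounded variance, so it is almost surely $o(n)$. Hence, almost surely, $P_n\le\mu^{-n}$ for infinitely many $n$.

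Fix a bad loop $U$ and a time $t_0$. Only $O(r^n)$ paths of length $n$ stay in $U$ from time $t_0$ on. The probability of drawing one of them with $P_n\le\mu^{-n}$ is $O((r/\mu)^n)$. By Borel–Cantelli, staying in $U$ forever from time $t_0$ has probability zero. Take the union over $U$ and $t_0$. ∎

**Remark 1.** Theorem 2 needs annotations. Consider the notion that demands state-action fairness in every product, but only at pairs with exactly two outcomes. It respects products. Yet a self-loop with one exit is dead, while a self-loop with two exits is live.

## 5 Algorithm for Threshold-Fair Planning

We now solve planning under $\Phi_\lambda$. By Lemma 6 and Theorem 2, this asks for a policy that almost surely enforces the goal and has failure rate strictly below $\lambda$.

**Theorem 3.** *Fix a rational $\lambda\ge1$. Deciding whether an LTL/LTLf planning problem has a finite-state solution under $\Phi_\lambda$ is in 2EXPTIME, and its domain complexity is in EXPTIME.*

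Since $\Phi_\lambda$ respects products, we may work in the product of the domain with a deterministic parity automaton for the goal. Let it have $n$ states and priorities in $\{0,\dots,k\}$.

**From parity to reachability.** This step works for every well-behaved notion. Let $P_j$ be the set of states of priority $j$. Let $\mathrm{Pre}(Y)$ be the set of states with an applicable action whose outcomes all lie in $Y$. For a set $T$ of states, define:

- $\mathrm{Reach}_j(T)$ is the set of states from which some policy makes every fair trace reach $T$, with all earlier priorities at most $j$.
- $\mathrm{Win}_j(T)$ is defined in the same way, except that a fair trace may instead stay within priorities at most $j$ forever and satisfy the parity condition.

By feasibility, a witnessing policy never meets a larger priority before $T$, on any trace. We have $\mathrm{Win}_{-1}(T)=T$, and the problem is solvable iff $\mathrm{Win}_k(\emptyset)$ contains the initial state. Below, $\nu$ and $\mu$ denote greatest and least fixed points.

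**Lemma 7.** *Under every well-behaved notion,*
$$\mathrm{Win}_j(T)=\begin{cases}\nu Y.\ \mathrm{Win}_{j-1}\big(T\cup(P_j\cap\mathrm{Pre}(Y))\big)& j\text{ even},\\ \mu X.\ \mathrm{Reach}_j\big(\mathrm{Win}_{j-1}(T\cup X)\big)& j\text{ odd}.\end{cases}$$

*Proof.* Let $j$ be even, and let $Y$ be the greatest fixed point. From a state of $Y$, follow its witnessing policy. On reaching $P_j\cap\mathrm{Pre}(Y)$ outside $T$, move into $Y$ and restart. A fair trace that avoids $T$ either restarts infinitely often, and so sees $j$ infinitely often, or has a fair suffix that follows one witness. In both cases it satisfies the parity condition. So $Y\subseteq\mathrm{Win}_j(T)$.

Conversely, by locality, a witness for $\mathrm{Win}_j(T)$ stays in $\mathrm{Win}_j(T)$ until it reaches $T$. So every state of priority $j$ that it meets before $T$ lies in $\mathrm{Pre}(\mathrm{Win}_j(T))$. Thus $\mathrm{Win}_j(T)$ is contained in its image under the operator, and hence in $Y$.

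Let $j$ be odd, and let $X$ be the least fixed point. Concatenating witnesses shows that the operator maps subsets of $\mathrm{Win}_j(T)$ into $\mathrm{Win}_j(T)$. So $X\subseteq\mathrm{Win}_j(T)$. Note also that $X$ contains $T$, $\mathrm{Win}_{j-1}(X)$ and $\mathrm{Reach}_j(X)$.

Conversely, let $f$ witness $s\in\mathrm{Win}_j(T)\setminus T$. Form the graph of pairs (state, memory of $f$), and consider the part visited before $T$. By Lemma 1 and locality, we may check witnesses in this graph. We show that the states of each strongly connected component $C$ lie in $X$, working upwards from the bottom components. By induction, every transition leaving $C$ leads to $X$. There are three cases.

- If $C$ has no state of priority $j$, then $f$ witnesses that its states lie in $\mathrm{Win}_{j-1}(X)$.
- If $C$ has no internal transition, then its state lies in $\mathrm{Reach}_j(X)$.
- Otherwise $C$ is a loop with largest priority $j$. If it were live, Lemma 4(a) and locality would give a fair trace that avoids $T$ and has $\mathrm{Inf}=C$, contradicting the choice of $f$. So every fair path leaves $C$, and its states lie in $\mathrm{Reach}_j(X)$. ∎

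**Solving reachability.** The policy must keep the target reachable and also limit the number of ways to avoid it. These two requirements can be checked separately.

**Lemma 8.** *Under $\Phi_\lambda$, with $\lambda\ge1$ rational, $\mathrm{Reach}_j(T)$ can be computed in time polynomial in the size of the explicit domain.*

*Proof.* A policy is a witness iff, before $T$, it avoids priorities above $j$ and all its loops are leaky with $\rho<\lambda$.

Start with the set $R$ of states outside $T$ that have priority at most $j$. Call an applicable action *safe* if all its outcomes lie in $R\cup T$. Repeat the following until $R$ stabilises.

1. Delete the states that have no path to $T$ using safe actions.
2. If there were none, let $x\in[1,\infty]^R$ be the least fixed point of
$$F(x)_s=1+\frac1\lambda\min_{a\text{ safe}}\ \sum_{s'\in Tr(s,a)\cap R}x_{s'},$$
and delete the states with $x_s=\infty$.

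Then return $R\cup T$.

*Step 2 takes polynomial time.* We have $x=\lim_mF^m(0)$. Let $R'$ be the set of states where $x$ is finite, and, if it is nonempty, let $M$ be the largest value of $x$ on it. Let $g$ be a memoryless policy that attains the minima in $F(x)$. From $R'$, its outcomes lie in $R'\cup T$. Its adjacency matrix $B$ on $R'$ satisfies
$$Bx=\lambda(x-\mathbf 1)\le\gamma x,\qquad\text{where }\gamma=\lambda(1-1/M)<\lambda.\tag{2}$$

Consider the linear program that maximises $y_s$ subject to $0\le y\le F(y)$, with one inequality per safe action. If $x_s=\infty$, it is unbounded, since each $F^m(0)$ is feasible. If $x_s<\infty$, it is bounded: on $R'$, every feasible $y$ satisfies $y\le\mathbf 1+By/\lambda$, and so (2) gives $y\le\sum_t(B/\lambda)^t\mathbf 1<\infty$. Thus linear programming identifies the states to delete.

*No state of $\mathrm{Reach}_j(T)$ is deleted.* A witness $f$ from $s$ stays in $\mathrm{Reach}_j(T)$ until $T$. So, inductively, it uses only safe actions. By feasibility, some $f$-trace reaches $T$, and $s$ survives step 1.

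Let $N_t$ count the paths of length $t$ from $s$ that follow $f$ and avoid $T$. All their loops have $\rho<\lambda$, so $\sum_tN_t\lambda^{-t}$ converges. Induction on $m$, over all states and safe policies, gives $F^m(0)_s\le\sum_{t<m}N_t\lambda^{-t}$. So $s$ survives step 2.

*Every remaining state is in $\mathrm{Reach}_j(T)$.* At termination, $R'=R$. Let $g'$ be a safe memoryless policy that always has an outcome closer to $T$. Play in rounds, each consisting of $t$ steps of $g$ followed by $n$ steps of $g'$. Every round can reach $T$, so all loops before $T$ are leaky.

By (2), from any state there are at most $M\gamma^tn^n$ ways to avoid $T$ during a round. For large $t$ this is less than $\lambda^{t+n}$. So all loops before $T$ have $\rho<\lambda$. ∎

**Proof of Theorem 3.** Evaluating the fixed points of Lemma 7 takes at most $(n+1)^{k+1}$ calls to Lemma 8. An LTL formula $\psi$ has a deterministic parity automaton with $2^{2^{O(|\psi|)}}$ states and $2^{O(|\psi|)}$ priorities (see Piterman 2007). For LTLf, a deterministic finite-word automaton of doubly exponential size suffices (De Giacomo and Vardi 2013). Make its accepting states absorbing and use two priorities.

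The explicit domain is exponential in its compact representation. So the total time is doubly exponential, and it is singly exponential when $\psi$ is fixed. ∎

## 6 Lower Bounds for Threshold-Fair Planning

**Theorem 4.** *For every fixed rational $\lambda\ge1$, the problem of Theorem 3 is EXPTIME-hard in domain complexity and 2EXPTIME-hard in goal complexity.*

*Proof.* Both bounds hold for planning without fairness. The first holds for a fixed reachability goal (Littman 1997; Rintanen 2004). The second holds for LTL/LTLf goals on a fixed domain (ADR, Section 6). We reduce from this problem.

Choose $j$ with $2^j\ge\lambda$. Obtain $D^*$ from $D$ by adding $j$ fluents that every action sets nondeterministically and that the goal ignores.

If $\langle D,G\rangle$ is solvable without fairness, then it has a finite-state solution. This policy also solves $\langle D^*,G\rangle$ under $\Phi_\lambda$.

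Otherwise, the environment has a memoryless winning strategy in the parity game on the product of $D$ with an automaton for $G$ (Emerson and Jutla 1991). Take any policy for $D^*$. In its policy graph, keep only the transitions that agree with this strategy on the original fluents. Each state keeps exactly $2^j$ successors, and every remaining trace violates $G$. A reachable bottom component of this subgraph therefore gives a bad loop with $\rho\ge2^j\ge\lambda$. So the policy is not a solution. ∎

## 7 Related Work and Discussion

The starting point of this paper is ADR's proof that state-action fairness does not respect products. They note that stochastic fairness does, as is classical in probabilistic verification. Theorems 1 and 2 replace this comparison of two notions by statements about all feasible, local and anonymous notions.

**Related work in verification.** Judging fairness notions by criteria such as feasibility goes back to Apt, Francez and Katz (1988); see also van Glabbeek and Höfner (2019). Those works test given notions against the criteria, whereas we determine all notions that meet ours. Trace properties that capture probability one are due to Pnueli (1983), Pnueli and Zuck (1993), and Baier and Kwiatkowska (1998). Generic traces follow their idea. Völzer and Varacca (2012) characterise fairness topologically, and Pistore and Vardi (2007) classify a syntactically given family of path quantifiers for planning. The algorithms of Banerjee et al. (2022) for transition fairness place the fairness and winning conditions on the same arena.

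Carayol and Serre (2020) evaluate a strategy by whether its losing plays are countable or meagre. Corollary 1(c) shows how both criteria arise from invariance alone.

**Related work on entropy.** Staiger (1993) relates the factor growth of infinite words to Hausdorff dimension. Minimising the growth of a set of plays is the subject of entropy games (Asarin et al. 2016). The use of linear inequalities in Lemma 8 follows that work and Blondel and Nesterov (2009). Lemma 7 adapts the usual fixed-point solution of parity games. The alternation of two policies in Lemma 8 is familiar from mean-payoff parity games (Chatterjee, Henzinger and Jurdziński 2005).

Lemma 3 is in the spirit of Krieger's (1982) embedding theorem and the extension theorems of Boyle (1988) and Ashley (1993), though it uses none of them. The removal of delay and the eigenvector argument in Lemma 5 are standard techniques for closing maps (Lind and Marcus 1995). Boyle, Marcus and Trow (1987) study when two graphs have a common closing extension.

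**Discussion.** A local, anonymous and feasible fairness assumption cannot be non-vacuous, ω-regular and compatible with the product reduction all at once. Giving up ω-regularity, and asking for independence from auxiliary fluents, leaves a scale of entropy thresholds. Stochastic fairness is at its top, and the notions $\Phi_\lambda$ with rational $\lambda$ have the same domain and goal complexity as stochastic fairness.

The results have definite limits. They concern finite-state policies. Anonymity excludes notions that single out particular fluents or action names, such as fairness imposed only on the original fluents of a product. We have not classified the notions that respect products alone, and Remark 1 shows that there are more of them. Finally, our complexity bounds cover $\Phi_\lambda$ for rational $\lambda$. For the other well-behaved notions, Lemma 7 reduces planning to reachability, whose complexity we have not determined.
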